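# Near-Optimal Cooperative Triangulation with Messages Polynomial in the Interface Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiply sectioned Bayesian network (MSBN) is held by agents whose graphs overlap in small interfaces. The cost of exact inference depends on the largest clique in a triangulation of the union of these graphs, which no agent sees. Let $s$ bound the number of nodes that an agent shares, and fix $\varepsilon>0$.

We show that each agent in a hypertree can describe its graph by its own optimal clique size and $s^{O_\varepsilon(1)}$ further bits, so that these digests determine the optimal clique size of the union within a factor $1+\varepsilon$. This holds for any number of agents. For a fixed number of agents, we also show how to construct a triangulation within this factor, with communication polynomial in $s$ and independent of the sizes of the graphs. Exact digests need $2^{\Omega(s)}$ bits.

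The results bound communication, not local computation. The triangulation may link private nodes of different agents, and the messages disclose some information about private structure.

## 1 Introduction

In a multiply sectioned Bayesian network (MSBN) [16], each agent holds one part of a large graphical model. Exact inference starts from a triangulation of the union of the agents' graphs, and its cost is exponential in the size of the largest clique. Xiang [15] showed how agents can triangulate the union without assembling it. His method has no guarantee of quality, and is compared with a centralized heuristic on three examples. This leaves a basic question. How much must the agents tell each other in order to do as well as an optimal central compiler?

The characteristics of Bodlaender and Kloks [4] and of Lagergren and Arnborg [12] summarize a subgraph of bounded width exactly, but the bound on the length of the summary is exponential. Kratsch and Wahlström [11] give summaries of polynomial length for the minimum cuts between interface nodes. These do not record the cost of eliminating what lies between two cuts. Korhonen and Lokshtanov [10] approximate treewidth within $1+\varepsilon$ with the whole graph at hand. Chekuri and Chuzhoy [6] shrink a single graph to a size polynomial in its treewidth, losing a polylogarithmic factor. For several other problems, exact summaries of polynomial length are known to be impossible [1, 9].

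In this paper, we prove that messages of polynomial length suffice for every fixed ratio $1+\varepsilon$. Any number of agents in a hypertree can estimate the optimum from one message each. A fixed number of agents can construct the triangulation. We know of no earlier subexponential bound for ratios close to 1. We also show that the error is necessary for one-message summaries.

The proof shows that polynomially many nodes of a graph, chosen without knowledge of the other agents, witness almost all of its effect on the optimum. Otherwise, there would be many disjoint places where a triangulation can get stuck. We show that many of these places lie in series, and that a way past one of them can then be borrowed from a triangulation stuck at another.

Sections 2 and 3 give the background, and Section 4 states the results and their limits. Sections 5 through 7 develop the tools. Sections 8 and 9 choose the witnessing nodes. We obtain the digests in Section 10 and the triangulation in Section 11.

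## 2 Overview of MSBNs

An MSBN is a Bayesian network divided into overlapping subnets, one per agent. The agents are organized into a *hypertree*: a tree in which the agents holding any given variable form a subtree. After moralization, each agent has an undirected graph. Only these graphs concern us.

Xiang [15] places three requirements on their triangulation:

1. Each agent's other nodes can be eliminated before the nodes it shares with a neighbor.
2. Neighbors agree on the links among shared nodes.
3. Nothing is revealed beyond those links.

The first requirement can be arbitrarily costly. Suppose that two agents each hold one private node, adjacent to all of $s\ge2$ shared nodes. Then it forces a clique of size $s+1$, whereas linking the two private nodes gives cliques of size 3. We therefore allow every triangulation of the union. In place of the third requirement, we bound the number of bits disclosed.

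## 3 Graph-theoretical terminologies

Graphs have *nodes* and *links*, and trees have *points* and *edges*. For a node set $X$, we write $N(X)$ for its neighbors outside $X$, and $N[X]=X\cup N(X)$.

The *width* $w(G)$ is the least size of the largest clique in a triangulation of $G$. It is the treewidth plus one, that is, the least possible size of the largest bag in a tree decomposition.

A *bramble* is a family of connected sets, any two of which meet or are joined by a link. Its *order* is the least size of a set meeting all members. The largest order of a bramble is $w(G)$, and every tree decomposition has a bag meeting all members of a given bramble [14].

Fix a rooted tree decomposition with bags of size at most $k$. For a set $K$ of points, let $U(K)$ be the union of the bags at these points and at their pairwise lowest common ancestors. We use three standard facts (see [13] and [8]).

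- **(T1)** If a family of connected sets has no $n$ disjoint members, then some set of at most $kn$ nodes meets every member.
- **(T2)** $|U(K)|\le 2k|K|$, and each component of $G-U(K)$ has at most $2k$ neighbors.
- **(T3)** Given $n$ disjoint connected sets and an integer $\Lambda\ge1$, there is $K$ with $|K|\le\Lambda$ such that no component of $G-U(K)$ contains more than $n/\Lambda$ of them.

Inclusion and exclusion gives one more fact.

- **(O)** Let $0<\theta\le1$. Among $\lceil4/\theta\rceil$ subsets of size at least $\theta k$ of a set of size at most $2k$, two share more than $\theta^2k/10$ elements.

**Definition 1** *A* separation *is a function $x$ from the nodes to $\{-1,0,+1\}$ such that no link joins a node of value $+1$ to one of value $-1$. Its three classes are $x^-$, $x^0$ and $x^+$, and its* order *is $|x|=|x^0|$.*

We think of $x^+$ as the part already eliminated. Separations are ordered pointwise, and are closed under negation, minimum $\wedge$ and maximum $\vee$. Counting node by node gives
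$$|x\wedge r|+|x\vee r|=|x|+|r|,\qquad |x\vee r|-|x|=|x^-\cap r^0|-|x^0\cap r^+|. \tag{1}$$

We write $[X]$ for the separation that is $+1$ on $X$, $0$ on $N(X)$ and $-1$ elsewhere. Two observations are used throughout. A connected set avoiding $x^0$ lies in $x^+$ or in $x^-$. If $x=+1$ on $X$, then $x\ge0$ on $N[X]$.

**Definition 2** *A* star *is a triple $(x_1,x_2,x_3)$ of separations with $x_i\le -x_j$ for $i\ne j$. Its* bag *is $x_1^0\cup x_2^0\cup x_3^0$, and its* hole *is $x_1^-\cap x_2^-\cap x_3^-$.*

A connected set avoiding the bag lies in the hole or in one of the sets $x_i^+$.

**Lemma 3** *Let $(x_1,x_2,x_3)$ be a star and $r$ a separation.*

*(a) $(x_1\vee r,\ x_2\wedge-r,\ x_3\wedge-r)$ is a star. Its hole lies in the old hole, and the size of the bag grows by at most $|x_1\vee r|-|x_1|$.*

*(b) Let $f$ be $+1$ on the hole, $0$ on the bag and $-1$ elsewhere. Then $(x_1\wedge-r,\ x_2\wedge-r,\ x_3\wedge-r)$ is a star with bag $(f\vee r)^0$. Its hole is the old hole together with $r^+$.*

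Proof: In (a), the bag loses its nodes in $r^+$ and gains only nodes of $x_1^-\cap r^0$. Now use (1). The other claims are checked node by node. □

**Lemma 4** *Let $(-x,y,z)$ be a star, and $\mathcal B$ a bramble whose order exceeds the size of the bag. If no member lies in $y^+$, in $z^+$ or in the hole, then none lies in $x^+$.*

Proof: Some member avoids the bag, and hence lies in $x^-$. A member in $x^+$ could neither meet it nor be linked to it. □

## 4 The problem of near-optimal cooperative triangulation

**Definition 5** *A* system *consists of graphs $G_1,\dots,G_n$ organized into a hypertree, with* interfaces *$S_i\subseteq V(G_i)$. The nodes of $G_i$ outside $S_i$ are* private*, and belong to no other graph. The hypertree, the interfaces and a bound $s\ge2$ on all $|S_i|$ are public.*

Let $G$ be the union of the graphs. Add $S_i$ to every bag of an optimal decomposition of $G_i$, and join these decompositions along the hypertree. This shows that
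$$\max_i w(G_i)\le w(G)\le\max_i w(G_i)+s. \tag{2}$$

Our two main results follow.

**Theorem 6** *For every $\varepsilon\in(0,1]$ there is a constant $c$ with the following property. For every $s\ge2$, each graph with an interface of at most $s$ nodes can be assigned a* digest*, consisting of its width and at most $s^c$ further bits. If two systems with unions $G$ and $G'$ have the same interfaces and the same digests, then $w(G')\le(1+\varepsilon)w(G)$. The number of agents is arbitrary.*

**Theorem 7** *For every $\varepsilon\in(0,1]$ and every $n$, there are a constant $c$ and a deterministic protocol for systems of $n$ agents, in which each agent broadcasts at most three messages of at most $s^c$ bits. At the end, each agent holds a tree decomposition of its own graph. These merge, by a fixed rule, into a tree decomposition of the union $G$ with bags of size at most $(1+\varepsilon)w(G)$.*

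As is usual in communication complexity, local computation is not charged. For small $\varepsilon$, the problem is NP-hard even for one agent [5]. Our constants $c$ are large. A digest discloses the sizes of minimum cuts among the interface nodes and some unnamed private nodes.

The next result shows that Theorem 6 fails for $\varepsilon=0$. It uses graphs covered by two cliques, as in [2].

**Proposition 8** *Digests that determine $w(G)$ exactly need $2^{\Omega(s)}$ bits, even for two agents and graphs of width $2^{O(s)}$.*

Proof: Let the interface consist of $p_i$ and $q_i$ for $1\le i\le m$. Let $\mathcal A$ contain half, rounded down, of the $\lfloor m/2\rfloor$-subsets of $\{1,\dots,m\}$.

The first agent has two cliques. The clique $R$ consists of $r_0,\dots,r_m$ and the $q_i$. The clique $L$ consists of the $p_i$ and, for each $A\in\mathcal A$, a set $L_A$ of $2m+1$ nodes. Link $p_i$ to $r_i$. Link all of $L_A$ to $r_0$ and to $r_i$ for $i\in A$. The second agent has the links $p_iq_i$ for $i$ in a set $X$.

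Some optimal elimination order ends with the clique $R$. Eliminating $v\in L$ after $P\subseteq L$ creates a clique of size
$$|L|-|P|+|N(P\cup\{v\})\cap R|.$$
If $v\in L_A$ is the first eliminated node other than the $p_i$, this is at least $|L|+1+|A\cap X|$. Conversely, suppose that $A\cap X=\emptyset$. Eliminating first the $p_i$ with $i\in A$, and then $L_A$, keeps all cliques within size $|L|+1$.

Hence, if $X$ is the complement of a $\lfloor m/2\rfloor$-set $A$, then $w(G)\le|L|+1$ iff $A\in\mathcal A$. The $2^{2^{\Omega(m)}}$ choices of $\mathcal A$ therefore need distinct digests. □

## 5 Derivations with slack

In Sections 5 through 10, we fix an integer $a\ge1$ and put
$$\delta=\lfloor\varepsilon a/2\rfloor,\qquad b=a+\delta,\qquad k=2a,\qquad \rho=\varepsilon/12 .$$
Then $b\le k$. Every integer that is at most $2\rho k$ is at most $\delta$, and every integer exceeding $\delta/3$ is at least $\rho k$. The degree and the coefficients of a *polynomial* may depend on $\varepsilon$.

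We relax tree decompositions in two ways. Parts without terminals may be left untriangulated, as in the torso decompositions of [10]. Certain moves may also be made on trust.

**Definition 9** *Fix a graph, a set of* terminals*, and a family $\mathcal D$ of node sets that contains $\emptyset$ and is closed under subsets. A star is* admissible *if its separations have order at most $a$, its bag has size at most $b$, and its hole has no terminal. The* derivable *separations are generated from the constant $-1$ by two rules.*

- *(Star) If $y$ and $z$ are derivable and $(-x,y,z)$ is admissible, then $x$ is derivable.*
- *(Slide) If $y$ is derivable, $y\le x$, $|x|\le a$, and $\{v:x(v)\ne y(v)\}\in\mathcal D$, then $x$ is derivable.*

*The instance is* solvable *if the constant $+1$ is derivable. A separation is* safe *if it has order at most $a$ and is at most some derivable separation.*

"Without slides" means $\mathcal D=\{\emptyset\}$. A derivation is a tree, and both rules can be reversed. Hence, if $x$ occurs in a derivation of $+1$, then the steps outside the subtree of $x$ give a derivation of $-x$.

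The next lemma adapts the shifting argument of [3, 7].

**Lemma 10** *Both rules lead from safe premises to a safe conclusion. If $x$ and $-x$ are both safe, then the instance is solvable.*

Proof: First suppose that $x$ is derivable, and that $r\le x$ has least order in the interval $[r,x]$. Every $u$ in the derivation of $x$ has $u\vee r\in[r,x]$, so $|u\wedge r|\le|u|$ by (1). By Lemma 3(a), replacing each $u$ with $u\wedge r$ gives a derivation of $r$.

Now let $y$ be safe, with $y\le y'$ and $y'$ derivable. Take $r$ of least order in $[y,y']$. Then $r$ is derivable. Also $|u\vee r|\le|u|$ for every $u\ge y$, since $u\wedge r\in[y,y']$. So a slide from $y$ to $x$ gives a slide from $r$ to $x\vee r$, and $x$ is safe.

Likewise, an admissible star $(-x,y,z)$ gives the admissible star $(-(x\vee r),r,z\wedge-r)$, in which no order has grown. Call this *lifting* $y$.

Given an admissible star $(-x,y,z)$ with safe $y$ and $z$, choose among all such stars with a conclusion at least $x$ one that minimizes $|y|+|z|$. After lifting $y$, we may assume that $y$ is derivable. Next lift $z$. This makes $z$ derivable, and replaces $y$ with some $y_1\le y$. If $y_1$ did not have least order in $[y_1,y]$, lifting it would reduce the sum. Hence $y_1$ is derivable, and $x$ is safe.

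For the last claim, use the star $(-1,x,-x)$. □

The gap between $a$ and $b$ lets us make small corrections at no cost. The next lemma can be applied any number of times without raising either bound.

**Lemma 11** *Let $x$ be safe and $|y|\le a$. Then $y$ is safe if there is a separation $z$, of any order, such that either*

*(i) $z\le x$, $|z^0\setminus y^0|\le\delta$, and $y^+\cap z^-$ has no terminal; or*

*(ii) $z\ge y$, $|z^0\setminus x^0|\le\delta$, and $z^+\cap x^-$ has no terminal.*

Proof: In both cases, $y^+\cap x^-$ has no terminal. Suppose first that
$$\min(|x^0\cap y^+|,\ |y^0\cap x^-|)\le\delta. \tag{3}$$
One of $x\wedge y$ and $x\vee y$ has order at most $a$. Accordingly, one of the stars $(-y,x\wedge y,-1)$ and $(-(x\vee y),x,-1)$ is admissible, and $y$ is safe.

Consider (i). If $|z|\le a$, then $z$ is safe and (3) holds for $z$ and $y$. Otherwise $|y^0\setminus z^0|<|z^0\setminus y^0|\le\delta$. Since $y^0\cap x^-\subseteq y^0\setminus z^0$, condition (3) holds for $x$ and $y$.

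Consider (ii). If $|z|\le a$, then (3) holds for $x$ and $z$, so $z$ and $y$ are safe. Otherwise $|x^0\setminus z^0|<\delta$, and $x^0\cap y^+\subseteq x^0\setminus z^0$ gives (3). □

## 6 Finding a chain

In this section, we show that many disjoint places, each with a large flow on both sides, include a long series.

**Lemma 12** *There is a constant $c_0$, depending only on $\varepsilon$, with the following property. Let $w(G)\le k$, $T\subseteq V(G)$ and $L\ge1$. Let $M_1,M_2,\dots$ be disjoint connected sets avoiding $T$, whose number exceeds a suitable polynomial in $k+|T|+L$. For each $i$, let $x_i$ be a separation of order at most $k$ such that each of $x_i^+$ and $x_i^-$ contains at least $\rho k$ disjoint paths from $N[M_i]$ to $T$.*

*Then, after renumbering, there are a set $\Gamma$ avoiding $T$ and disjoint, pairwise nonadjacent, connected sets $B_1,\dots,B_L$, with $M_i\subseteq B_i\subseteq\Gamma$ and $|N(B_i)|\le2k$, such that the following hold.*

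- ***(C1)*** *$B_p\subseteq x_i^+$ for $p<i$, and $B_q\subseteq x_i^-$ for $q>i$.*
- ***(C2)*** *At most $\rho k$ nodes of $x_i^0\cap\Gamma$ lie outside $N[B_i]$.*
- ***(C3)*** *For $p<q$, there is a set $\Theta_{pq}\subseteq\Gamma$ that contains $B_i$ for $p<i<q$ and avoids $N[B_i]$ for all other $i$. At most $\rho k$ nodes of $N(\Theta_{pq})$ lie outside $N[B_p]\cup N[B_q]$.*
- ***(C4)*** *Say that a node set* splits *an interval of indices if it avoids and separates $B_i$ and $B_j$ for some $i,j$ in the interval. A set of at most $k$ nodes splits fewer than $c_0$ members of any family of disjoint intervals.*

We call this structure a *chain*. Its properties survive the discarding of indices.

Proof: Put $\sigma=\rho^2/10$ and $g=\sigma^2k/40$. Fix a rooted tree decomposition with bags of size at most $k$. Let $\Lambda$ be a polynomial in $k+L$, large enough for the selections in Steps 2 and 3.

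[Step 1: a scale at which the $x_i$ are concentrated] Let $U=U(K)$ contain $T$. We claim that at most $k|U|^2$ components of $G-U$ contain a set $M_i$. Indeed, the given paths show that such a component has neighbors $u\in x_i^+$ and $v\in x_i^-$. The set $x_i^0$ must meet every component adjacent to both $u$ and $v$, so there are at most $k$ components for each such pair.

Start with at most $|T|$ points whose bags cover $T$. Take a component $\Gamma$ of $G-U$ containing the most sets $M_i$, and let $J$ be the set of their indices.

By (T3), add at most $\Lambda$ points to $K$ so that no new component contains more than $|J|/\Lambda$ of these sets. Discard the at most $|U|$ sets that meet the new $U$. For each remaining $i$, let $B_i\subseteq\Gamma$ be the new component containing $M_i$, and put
$$E_i=(x_i^0\cap N[\Gamma])\setminus N[B_i].$$

If at least $|J|/3$ indices have $|E_i|\le g$, we stop and keep $\Lambda/3$ of them with distinct $B_i$. Otherwise, provided that $|J|\ge3|U|$, some new component contains at least $|J|/(3k|U|^2)$ sets $M_i$ with $|E_i|>g$. We repeat with this component as $\Gamma$ and these indices as $J$.

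Each repetition lowers $|x_i^0\cap N[\Gamma]|$ by more than $g$ for every surviving $i$. So there are at most $k/g$ repetitions, which is a constant. Hence $|U|$ stays polynomial, and polynomially many initial sets suffice. By (T2), $\Gamma$ and each $B_i$ have at most $2k$ neighbors. Property (C2) holds.

[Step 2: the order] Each $x_i^0$ meets at most $k$ of the sets $B_j$. Keeping a fraction $1/(2k+1)$ of the indices, we may assume that $x_i^0$ avoids $B_j$ for $j\ne i$.

Stop each given path at its first node in $N(\Gamma)$. Call the paths in $x_i^+$ and in $x_i^-$ the *plus* and *minus paths* of $i$. By (O), among any $\lceil4/\rho\rceil$ indices, two have more than $\sigma k$ common ends of plus paths. The same holds for minus paths. Apply twice the Ramsey bound $R(m,t)\le t^{m-1}$, with $m$ constant. At a polynomial loss, we may assume that every two indices have more than $\sigma k$ common ends of each kind.

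Write $i\prec j$ if $B_i\subseteq x_j^+$. In that case, take the minus paths of $i$ that avoid $E_j$ and end at an end of a minus path of $j$. There are more than $\sigma k/2$ of them. Each starts where $x_j\ge0$ and ends in $x_j^-$. Stop it at its first node in $x_j^0$, which lies in $N[B_j]$. Call the resulting family $\mathcal P_{ij}$.

These paths lie in $x_i^-$, so $B_j\subseteq x_i^-$. Symmetrically, $B_i\subseteq x_j^-$ implies $B_j\subseteq x_i^+$. Thus exactly one of $i\prec j$ and $j\prec i$ holds.

Suppose that $i\prec j\prec l\prec i$. A path of $\mathcal P_{jl}$ starts where $x_i\le0$ and ends where $x_i\ge0$, so it meets $x_i^0$. It lies in $x_j^-$, so it avoids $N[B_i]$ and must meet $E_i$. But there are more than $g$ such paths. Hence $\prec$ is a linear order, and (C1) holds.

Next, suppose that a set of at most $k$ nodes separates $B_i$ from $B_j$ and $B_{i'}$ from $B_{j'}$, avoiding all four, where $i<j<i'<j'$. Choose one of its nodes on each path of $\mathcal P_{ij}$, and one on each path of $\mathcal P_{i'j'}$.

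A node chosen twice lies in $x_{i'}^-$. So its path in $\mathcal P_{ij}$ has an earlier node in $x_{i'}^0$. That node is in $x_j^+$, hence outside $N[B_{i'}]$, and hence in $E_{i'}$. Therefore at most $g$ nodes are chosen twice. By (O), property (C4) holds with $c_0=\lceil8/\sigma\rceil$.

[Step 3: the segments] Divide the indices into $\lceil8/\rho\rceil$ long intervals. An *escape* of an interval $[p,q]$ is a path in $N[\Gamma]$, from some $B_i$ with $p<i<q$ to $N(\Gamma)$, that avoids $x_p^0\cup x_q^0$. It lies in $x_p^-\cap x_q^+$.

Let $[p',q']$ be a later interval. If one of its escapes shares its end with an escape of $[p,q]$, then it runs from $x_q^-$ to $x_q^+$. Since it lies in $x_{p'}^-$, it avoids $N[B_q]$, and so it meets $E_q$. Thus two families of disjoint escapes share at most $g$ ends.

By (O), some interval $[p,q]$ has fewer than $\rho k/2$ disjoint escapes. By Menger's theorem, a set $E$ of fewer than $\rho k/2$ nodes meets all of them. Keep only the indices $p<i<q$ for which $B_i$ avoids $E$.

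For kept indices $p'<q'$, let $\Theta_{p'q'}$ consist of the nodes reachable from the kept $B_i$ with $p'<i<q'$ by paths avoiding
$$N[B_{p'}]\cup N[B_{q'}]\cup E\cup E_p\cup E_q\cup E_{p'}\cup E_{q'}.$$
While such a path stays in $N[\Gamma]$, it lies in $x_{p'}^-\cap x_{q'}^+$. It therefore avoids $N[B_i]$ for $i<p'$ and for $i>q'$, including $N[B_p]$ and $N[B_q]$. If it reached $N(\Gamma)$, it would be an escape avoiding $E$. Since $\rho k/2+4g\le\rho k$, property (C3) follows. □

## 7 Isolating the middle of a chain

Next, we find a part of a chain that is exactly independent of the rest of the graph. We identify an index $i$ with its set $B_i$ when no confusion can arise.

**Lemma 13** *Consider an interval of a chain, whose length exceeds a suitable polynomial in $k+L$. After some indices are discarded, it can be cut into five consecutive parts: $k+1$* left guards*, a* left collar*, at least $L+2k+2$* inner *sets, a* right collar*, and $k+1$* right guards*.*

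*Let $\Theta=\Theta_{pq}$, where $p$ is the last left guard and $q$ is the first right guard. The parts can be chosen together with separations $P$ and $Q$ so that the following hold for $lo=P\wedge Q$ and $hi=P\vee Q$.*

- ***(W1)*** *$P\le0\le Q$ outside $\Theta$. Both are $+1$ on the left collar and $-1$ on the right collar. On the inner sets, $P=+1$ and $Q=-1$. Also $|lo|\le8k$.*
- ***(W2)*** *If $x$ is $+1$ on all but at most $k$ sets of the left collar, then $|x\vee lo|\le|x|$. If $x$ is $-1$ on all but at most $k$ sets of the right collar, then $|x\wedge hi|\le|x|$.*

Proof: Set the guards aside, and divide the other indices into long blocks numbered $0,\dots,16k+2$. For $0\le r\le16k+1$, consider separations that are $+1$ on blocks $0,\dots,r$ and $-1$ on the later blocks. Let $\alpha(r)$ be their least order subject to being at most $0$ outside $\Theta$. Let $\beta(r)$ be their least order subject to being at least $0$ outside $\Theta$.

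Let $i$ be the last index of block $r$. The separation $x_i\vee[B_i]$ has the required values on the blocks, and has order at most $3k$. Since $|N(\Theta)|\le5k$, combining it with $[\Theta]$ or $-[\Theta]$ gives $\alpha(r),\beta(r)\le8k$.

As long as discarding at most $k$ indices lowers one of these values, discard them. This happens $O(k^2)$ times.

Let $P$ attain $\alpha(r+1)$, and let $Q$ attain $\beta(r)$. Then $P\wedge Q$ is feasible for $\alpha(r)$, and $P\vee Q$ is feasible for $\beta(r+1)$. By (1), $\alpha-\beta$ is nondecreasing. It takes at most $16k+1$ values, so it agrees at some $r$ and $r+1$. For this $r$, the separation $lo$ attains $\alpha(r)$ and $hi$ attains $\beta(r+1)$.

Let block $r+1$ be inner, and let the blocks on its two sides form the collars. Then (W1) holds.

For $x$ as in the first half of (W2), $x\wedge lo$ is feasible for $\alpha(r)$ once the exceptional sets are discarded. Discarding them does not lower $\alpha(r)$. So $|x\wedge lo|\ge|lo|$, and (1) applies. The second half is symmetric. □

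We call this structure a *window*. Its *left buffer* consists of the left guards, the left collar and the first $k+1$ inner sets. The *right buffer* is defined likewise, and the remaining inner sets form the *core*. Reversing the chain and negating separations preserves all of the above, with $(P,Q)$ replaced by $(-Q,-P)$.

Let $S\subseteq T$. An *extension* of $(G,S)$ is a graph $H\supseteq G$ in which the nodes of $V(G)\setminus S$ have the same neighbors as in $G$. A separation of $G$ that is at most $0$ on $S$ extends to $H$ by the value $-1$. We extend $P$ and $-Q$ in this way. By (1), property (W2) holds in every extension.

Put $I=\{v:P(v)>Q(v)\}$, which is a subset of $\Theta$ containing the inner sets. Define
$$in(x)=|x^0\cap I|,\qquad out(x)=|x^0\setminus I|,\qquad \pi x=(x\vee lo)\wedge hi .$$
For $o,u\in[lo,hi]$, put
$$\langle o,u\rangle=(o\wedge Q)\vee(u\wedge P).$$
This separation equals $u$ on $I$ and equals $o$ elsewhere, so its order is $out(o)+in(u)$. Only the restriction of $u$ to $G$ matters. In particular, $o$ and $u$ may come from different extensions.

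Call $x$ *regular* if it satisfies both hypotheses in (W2).

**Lemma 14** *(a) $\pi x=x$ on the inner sets. Outside $\Theta$, zeros of $x$ are zeros of $\pi x$. If $x$ is regular, then $|\pi x|\le|x|$.*

*(b) Let $z$ be $-1$ on all but at most $k$ sets of each collar. Put $z'=z\wedge-lo\wedge hi$ and $z^\circ=z\wedge-P\wedge Q$. Then $z^\circ$ equals $z'$ outside $I$ and is $-1$ on $I$. The separations $z'$, $z^\circ$ and $z\wedge P\wedge-Q$ have order at most $|z|$.*

*(c) Let $(-x,y,z)$ be a star with $x$ and $y$ regular. Then (b) applies to $z$, and $(-\pi x,\pi y,z')$ is a star. Its bag is no larger than the old bag, and its hole lies in the old hole.*

*(d) For each inner $i$, at most $\rho k$ zeros of $\pi x_i$ lie in $\Theta\setminus N[B_i]$.*

Proof: Part (a) follows from (W1) and (W2).

In (b), apply (W2) to $-z$ and then to $z\wedge-lo$. This gives $|z'|\le|z|$. On $I$ we have $(lo,hi)=(Q,P)$, and elsewhere we have $(lo,hi)=(P,Q)$. This gives the description of $z^\circ$. It also shows that every zero of $z\wedge P\wedge-Q$ is a zero of $z'$.

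In (c), note that $z\le x$ and $z\le-y$. Apply Lemma 3(a) to $y$ with $r=lo$, and then to $-(x\vee lo)$ with $r=-hi$.

In (d), $x_i$ is regular by (C1). Since $lo\le0\le hi$ on $N[B_i]$ and outside $\Theta$, its zeros there are kept. Now use $|\pi x_i|\le|x_i|$ and (C2). □

## 8 Choosing the terminals

The first choice an agent makes is a set of terminals. It must justify leaving the holes untriangulated, whatever the other agents hold.

**Proposition 15** *Let $w(G)\le a$ and $S\subseteq V(G)$. There is a set $T$, with $S\subseteq T\subseteq V(G)$ and of size polynomial in $a+|S|$, that has the following property. Suppose that an extension $H$ of $(G,S)$ is solvable without slides for the terminals $T$. Then, in every bramble of $H$ of order greater than $b+\delta$, each member contained in $V(G)$ meets $T$.*

Proof:

[Step 1: a greedy choice] Fix a rooted tree decomposition of $G$ with bags of size at most $a$. Start with $T=S$.

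While the property fails, choose a violation $(H_i,\mathcal B_i,M_i)$, where $M_i\in\mathcal B_i$ lies in $V(G)\setminus T$. Choose it so that the highest bag meeting $M_i$ is as deep as possible. Add that bag to $T$. Also add a bag meeting all *private* members of $\mathcal B_i$, that is, those inside $V(G)\setminus S$.

A violation for a larger $T$ is also one for a smaller $T$. So a later set $M_j$ avoids the highest bag of $M_i$, and does not lie entirely below it. Hence the sets $M_i$ are disjoint.

We show that the process stops after polynomially many rounds. Suppose that it does not. Fix a derivation $D_j$ of $+1$ in each $H_j$, for the terminals of round $j$. If $i$ was chosen before $j$, then no hole of $D_j$ contains a private member of $\mathcal B_i$. This has the following consequence.

**(R)** *Let $i$ be chosen before $j$, and let $z$ be derivable in round $j$. Let $h$ be a separation of $G$ with $h^+\cap S=\emptyset$. If $|u\wedge h|\le|u|+\delta$ for all $u\le z$, then no member of $\mathcal B_i$ lies in $(z\wedge h)^+$.*

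To see this, replace every $u$ in the derivation of $z$ by $u\wedge h$. These are also separations of $H_i$. By Lemma 3(a), the new bags have size at most $b+\delta$, and each new hole lies in $h^+$ and in an old hole. Now apply Lemma 4 inductively.

[Step 2: a chain] Consider a round $i$ and the derivation of a later round. Call $u$ *narrow* if $G[u^+]$ contains at most $\delta/3$ disjoint paths from $N[M_i]$ to $S$. We claim that the derivation contains a separation $x_i$ such that neither $x_i$ nor $-x_i$ is narrow.

Otherwise, start at the root and descend to a premise that is not narrow, as long as there is one. We reach a star whose three separations are narrow. All three are derivable. For each of them, take at most $\delta/3$ nodes meeting all the paths in question, and let $E$ be the union of these three sets.

Some $A\in\mathcal B_i$ avoids $E$ and the nodes of the bag in $V(G)$. It has a node $v\in N[M_i]$. If $v$ lies in the hole, which avoids $S$, then so does all of $A$. This is impossible.

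So $v\in u^+$ for one of the three separations $u$. The component $C$ of $G[u^+]-E$ containing $v$ avoids $S$, and it contains $A$. Since $N(C)\cap u^+\subseteq E$, this contradicts (R) with $h=[C]$. The claim follows.

Apply Lemma 12 to the restrictions of the $x_i$ to $G$, with $S$ in the role of $T$. Take a window with a long core. For $i$ in the core, let $r_i\le8k$ be the least value of $out(o)$ over the separations $o\in[lo,hi]$ of $H_i$. Choose $6k+2$ core indices with equal $r_i$. Let $j$ be the one chosen last in Step 1, and let $J$ contain the others.

[Step 3: a regular part of $D_j$] No separation $z$ derivable in round $j$ can be $+1$ on $B_i$ and $-1$ on $B_p$ and $B_q$, where $i\in J$ and $p<i<q$. Indeed, by (C3), that would contradict (R) with $h=[\Theta_{pq}]$. Call this the *pocket rule*.

Let $\nu(x)$ count the $i\in J$ with $B_i\subseteq x^+$. No hole of $D_j$ contains such a $B_i$. So each star $(-x,y,z)$ of $D_j$ satisfies $\nu(x)\le\nu(y)+\nu(z)+k$. Hence some $x$ in $D_j$ has $2k<\nu(x)\le5k$.

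Since $|J|>6k$, this $x$ is $+1$ on some $B_i$ and $-1$ on some $B_{i'}$, with $i,i'\in J$. Reversing the chain if necessary, assume that $i<i'$. Apply the pocket rule to $x$ and to $-x$. It shows that no set before $i$ lies in $x^-$, and that no set after $i'$ lies in $x^+$. Thus $x$ is regular, and is $-1$ on some right guard.

Descend from $x$ to a premise with $\nu>0$, as long as there is one. Every separation visited is at most $x$, and is therefore regular by the pocket rule. The last one, $\hat x$, has $\nu(\hat x)\le k$. Hence $B_i\subseteq \hat x^-\cap x^+$ for some $i\in J$. We now fix this $i$.

[Step 4: the transfer to $H_i$] Let $o$ attain $r_i$ in $H_i$. Consider the separations $\langle o,\pi y\rangle$ of $H_i$, as $y$ runs from $\hat x$ up to $x$. The first is $-1$ on $M_i$, so its plus side contains no member of $\mathcal B_i$. The plus side of the last contains $M_i$.

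Take a star $(-u,y,z)$ on this path such that $\langle o,\pi u\rangle^+$ contains a member and $\langle o,\pi y\rangle^+$ does not. Let $\Xi$ be the bag of $(-\pi u,\pi y,z')$. By Lemma 14(c),
$$|\Xi\cap I|\le b-out(\pi u)\le b-r_j=b-out(o).$$
So some $A\in\mathcal B_i$ avoids $(\Xi\cap I)\cup(o^0\setminus I)$. It must lie in $\langle o,\pi y\rangle^-$ and in $\langle o,\pi u\rangle^+$. Therefore $A\subseteq I$, and on $A$ we have
$$P=+1,\qquad Q=-1,\qquad u=+1,\qquad y=-1,\qquad z=z'\ne0.$$
Thus $A$ lies in the hole of $(-u,y,z)$, or in $(z\wedge P\wedge-Q)^+$. The first is impossible. The second contradicts (R) with $h=P\wedge-Q$, by Lemma 14(b). □

## 9 Choosing the checkpoints

The second choice is a set of nodes outside which slides can be trusted.

Let $S\subseteq T\subseteq V(G)$. A *context* consists of three things: an extension $H$ of $(G,S)$, a set of terminals that meets $V(G)$ exactly in $T$, and a family $\mathcal C$ of slide sets disjoint from $V(G)$.

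**Proposition 16** *Let $w(G)\le a$. There is a set $W$, with $T\subseteq W\subseteq V(G)$ and of size polynomial in $a+|T|$, that has the following property. If a context is solvable when all subsets of $V(G)\setminus W$ are added to $\mathcal C$, then it is solvable with $\mathcal C$ alone.*

Proof:

[Step 1: critical sets] Consider families $\mathcal D$ of subsets of $V(G)\setminus T$ that contain $\emptyset$ and are closed under subsets. Call $\mathcal D$ *harmless* if every context that is solvable with $\mathcal C\cup\mathcal D$ is solvable with $\mathcal C$. Fix a maximal harmless family $\mathcal D$. Call a minimal subset of $V(G)\setminus T$ outside $\mathcal D$ *critical*.

We show that critical sets are connected, and that only polynomially many can be pairwise disjoint. By (T1), we can then take $W$ to consist of $T$ and a set meeting all critical sets.

Let $M$ be critical. Some context is solvable with $\mathcal C\cup\mathcal D\cup\{M\}$ but not with $\mathcal C\cup\mathcal D$. Take a derivation with the fewest slides on $M$.

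The set $M$ is connected. Otherwise, a slide on $M$ could be made in two parts that belong to $\mathcal D$, since one of the two intermediate separations has order at most $a$.

Each slide on $M$ gives some node of $M$ the value $+1$, since otherwise it is an instance of the star rule. That node cannot change in a slide above this one or in another branch. So there is exactly one slide on $M$, say from $x$ to $y$.

From now on, derivations use $\mathcal C\cup\mathcal D$. Then $x$ and $-y$ are derivable, and by Lemma 10, neither $y$ nor $-x$ is safe.

[Step 2: a chain] We claim that $y^-$ contains more than $\delta$ disjoint paths from $N(M)$ to the terminals. Otherwise, some $E\subseteq y^-$ with $|E|\le\delta$ meets all such paths. Let $C$ be the union of the components of $H[y^-]-E$ that contain terminals. Let $z$ be $-1$ on $C$, $0$ on $E\cup N(C)$, and $+1$ elsewhere.

Then $z\ge y$. Since $C$ avoids $N[M]$, we have $z^0\setminus x^0\subseteq E$. No terminal lies in $z^+\cap x^-$. So $y$ is safe by Lemma 11(ii), a contradiction.

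Symmetrically, $x^+$ contains more than $\delta$ such paths. Note that $y^-\subseteq x^-$. When stopped at their first terminal, all these paths lie in $G$.

Now suppose that there are more than polynomially many disjoint critical sets $M_i$, with contexts $H_i$ and slides from $x_i$ to $y_i$. Lemma 12 gives a long chain. Since $x_i$ and $y_i$ differ only inside $B_i$, properties (C1), (C2) and Lemma 14(d) also hold for $y_i$. The situation is symmetric under reversing the chain and exchanging $x_i$ with $-y_i$.

[Step 3: choosing a window] Take $4c_0$ windows, each inside the core of the preceding one. Let $J$ be the last core. Indices discarded on the way are ignored from now on.

Call a separation *clean* if it is not $-1$ on any set that precedes $J$. For $j\in J$, start at $x_j$ and descend in its derivation to a clean premise, as long as there is one. We stop at a clean separation $\hat x_j$, whose one or two premises are not clean. Do the symmetric thing with $-y_j$.

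By (C4), there is a window whose left buffer is not split by the zero set of any premise of $\hat x_j$, and whose right buffer satisfies the symmetric condition. Assign this window to $j$.

[Step 4: passing a critical set] Fix a window. A pair $u\le u'$ in $[lo,hi]$ is an *$\ell$-step* if
$$\{v\in I:u(v)\ne u'(v)\}\in\mathcal D\quad\text{or}\quad |(u^0\cup u'^0)\cap I|\le b-\ell .$$
This notion does not depend on the context. In any context, it has the following use.

**(S)** *Let $u\le u'$ be an $\ell$-step, and let $out(o)\le\ell$. If $\langle o,u\rangle$ is safe and $|\langle o,u'\rangle|\le a$, then $\langle o,u'\rangle$ is safe.*

Indeed, the two are related by a slide, or by a star whose hole lies in $I$.

An *$\ell$-run past $i$* is a sequence $u_0\le\dots\le u_m$ of $\ell$-steps, with all $in(u_t)\le a-\ell$, such that $B_p\subseteq u_0^-$ and $B_q\subseteq u_m^+$ for some inner $p<i<q$. Let $\lambda(i)$ be the largest $\ell\ge0$ for which such a run exists, or $-1$ if there is none.

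**(P)** *In the context $H_j$, let $out(o)\le\lambda(j)$. If $\langle o,\pi x_j\rangle$ is safe and $|\langle o,\pi y_j\rangle|\le a$, then $\langle o,\pi y_j\rangle$ is safe.*

To prove this, take a $\lambda(j)$-run past $j$, and put $z=\langle o,\ u_0\wedge\pi x_p\wedge\pi x_j\rangle$. A zero of $z$ that is not a zero of $\langle o,u_0\rangle$ lies in $I\cap u_0^+$. It is of one of two kinds.

- It is a zero of $\pi x_p$. Then it lies outside $N[B_p]$, because $B_p\subseteq u_0^-$.
- It is a zero of $\pi x_j$ at which $\pi x_p=+1$. Then it lies outside $N[B_j]$, because $\pi x_p=-1$ on $B_j$.

By Lemma 14(d), there are at most $2\rho k$ such nodes. So $\langle o,u_0\rangle$ is safe by Lemma 11(i), and $\langle o,u_m\rangle$ is safe by (S). The symmetric count for $\langle o,\ u_m\vee\pi y_q\vee\pi y_j\rangle$, with Lemma 11(ii), proves (P).

Since $J$ is long, there are five indices $j_1<\dots<j_5$ in $J$ with the same assigned window and the same value $\lambda$ in it. Put $j=j_3$. We work in this window and in the context $H_j$.

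[Step 5: entering the window] We select a path $\xi_{-m}\le\dots\le\xi_0=x_j$ in the derivation of $x_j$. If some premise of $\hat x_j$ is $+1$ on a set of the left buffer, the path starts at that premise. Otherwise it starts at $\hat x_j$.

All $\xi_t$ are at most $x_j$, so they are $-1$ on the sets after $j$. They are clean, except possibly for a starting premise. Such a premise does not split the left buffer, and so is not $-1$ on any set in it. Hence all $\xi_t$ are regular.

Put $u_t=\pi\xi_t$. Call the entry *free* if $\langle u_{-m},u\rangle$ is safe for every $u\in[lo,hi]$ with $in(u)\le in(u_{-m})$. We claim the following.

**(E)** *Either the entry is free, or $u_{-m}$ is safe and is $-1$ on an inner set that precedes $J$.*

There are three cases.

*Case 1: the path starts at $\hat x_j$.* A set of the left buffer that avoids the zeros of $\hat x_j$ and of its premises is $+1$ in $\hat x_j$ and $-1$ in the premises. The step deriving $\hat x_j$ is therefore not a slide, since no slide set contains a critical set. So it is a star $(-\hat x_j,y,z)$, and all but at most $k$ sets of the left collar lie in its hole.

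Apply Lemma 3(b) with $r=lo$, and then Lemma 3(a) to the first separation with $r=-hi$. By (W2), we obtain a star $(-u_{-m},y',z')$ with a bag of size at most $b$. Its hole has gained only nodes of $\Theta$. Lemma 14(b) applies to both $y$ and $z$.

The star $(-\langle u_{-m},u\rangle,y^\circ,z^\circ)$ agrees with this star outside $I$. Inside $I$, it has no hole and has $in(u)\le in(u_{-m})$ bag nodes. It is admissible and has safe premises, so the entry is free.

In the other two cases, the path starts at a premise $y$. As $y$ is not clean, it is $-1$ on some $B_p$, where $p$ precedes $J$ and is not in the left buffer.

*Case 2: $p$ precedes the left buffer.* Let $q$ be the last right guard, so that $y=-1$ on $B_q$. Put
$$z=y\wedge-[\Theta_{pq}]\wedge-[\Theta].$$
A zero of $z$ lies outside $\Theta$. If it is a zero of $y$, then it is a zero of $\langle u_{-m},u\rangle$. Otherwise it lies in $y^+$, and is of one of two kinds.

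- It lies in $N(\Theta_{pq})$, and outside $N[B_p]\cup N[B_q]$.
- It lies in $N(\Theta)$, and outside $N[\Theta_{pq}]$. The set $\Theta_{pq}$ contains the two guards that define $\Theta$.

By (C3), there are at most $2\rho k$ such nodes. On the terminals, $\langle u_{-m},u\rangle=+1$ implies $y=+1$, and hence $z\ge0$. So the entry is free by Lemma 11(i).

*Case 3: $p$ follows the left buffer.* Then $p$ is inner, and $u_{-m}=-1$ on $B_p$. The separation $y$ is $+1$ on some left guard $B_r$ and on some inner set $B_{r'}$ of the left buffer. Put $h=[\Theta_{rr'}]$ and $z=y\vee h\vee lo$. Then
$$z^0\setminus y^0\subseteq(h^0\cap y^-)\cup(lo^0\cap h^-).$$
Both $y^-$ and $lo^+$ avoid $N[B_r]\cup N[B_{r'}]$. So $|h^0\cap y^-|$ and $|h^0\cap lo^+|$ are at most $\rho k$, by (C3). Since $h=+1$ on the left collar, (W2) and (1) give $|lo^0\cap h^-|\le|h^0\cap lo^+|$.

Also $z\ge u_{-m}$, and $z^+\cap y^-\subseteq\Gamma$ has no terminal. So $u_{-m}$ is safe by Lemma 11(ii). This proves (E).

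In every case $u_{-m}$ is safe. By Lemmas 14(c) and 10, so are $u_{-m+1},\dots,u_0$.

Symmetrically, the derivation of $-y_j$ gives $\pi y_j=u_1\le\dots\le u_{m'}$, with every $-u_t$ safe. By Lemma 14(c), each pair $u_t\le u_{t+1}$ with $t\ne0$ is an $\ell$-step for $\ell=\max(out(u_t),out(u_{t+1}))$.

[Step 6: the exchange] Suppose that the entry is not free. By (E), the sequence $u_{-m},\dots,u_0$ is an $\ell$-run past $j_1$, with $q=j_2$, where $\ell$ is the least of its values $out(u_t)$. Hence some $t\le0$ has $out(u_t)\le\lambda$.

Let $t^-$ be the largest $t\le0$ with $out(u_t)\le\lambda$. If there is none, then the entry is free, and we put $t^-=-m$. Define $t^+\ge1$ symmetrically, using $j_4$ and $j_5$. Then $out(u_t)>\lambda$ whenever $t^-<t<t^+$.

Choose $t^*\in[t^-,t^+]$ to minimize $in(u_t)$. Put $u_*=u_{t^*}$ and $o=u_{t^-}$. We claim that $\langle o,u_*\rangle$ is safe.

If $out(o)>\lambda$, this holds because the entry is free. Otherwise, $out(o)\le out(u_t)$ for $t^-\le t<t^*$, and $in(u_*)\le in(o)$. So every $\langle o,u_t\rangle$ with $t^-\le t\le t^*$ has order at most $a$. Starting from $\langle o,u_{t^-}\rangle=o$, we advance by (S), and by (P) from $t=0$ to $t=1$. The claim follows.

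Now keep $u_*$ fixed on $I$, and advance outside $I$. We show that $\langle u_t,u_*\rangle$ is safe for $t=t^-,\dots,0$. All of these have order at most $a$, by the choice of $u_*$.

A slide from $\xi_t$ to $\xi_{t+1}$ gives a slide from $\langle u_t,u_*\rangle$ to $\langle u_{t+1},u_*\rangle$. A star $(-\xi_{t+1},\xi_t,z)$ gives the star
$$(-\langle u_{t+1},u_*\rangle,\ \langle u_t,u_*\rangle,\ z^\circ).$$
Outside $I$, it agrees with the star of Lemma 14(c). Inside $I$, it has no hole and has $in(u_*)\le in(u_t)$ bag nodes. So it is admissible, and $z^\circ$ is safe.

Therefore $\langle u_0,u_*\rangle$ is safe. By symmetry, $-\langle u_1,u_*\rangle$ is safe. But $u_0$ and $u_1$ agree outside $B_j\subseteq I$, so $\langle u_0,u_*\rangle=\langle u_1,u_*\rangle$. By Lemma 10, the context $H_j$ is solvable with $\mathcal C\cup\mathcal D$, a contradiction. □

## 10 Digests with hypertree organization

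The *cut table* of a graph on a node set $W$ has one entry for each triple of disjoint sets $A_1,A_2,A_3\subseteq W$. Remove the rest of $W$. The entry is the least number of nodes outside $W$ whose further removal leaves no component meeting two of the $A_i$. Values above $a$, including infinity, are recorded as $a+1$.

We use the following result of Kratsch and Wahlström [11, Theorem 4]. For every graph and node set $X$, some set $Z$ of $O(|X|^4)$ nodes contains a minimum multiway node cut for every partition of $X$ into three parts.

**Lemma 17** *The number of possible cut tables on $W$ is $2^{O((a|W|)^8)}$.*

Proof: Replace each node of $W$ by $a+1$ copies with the same neighbors, and attach two leaves to each copy. Let $X$ be the set of leaves.

Given $A_1,A_2,A_3$, put the leaves belonging to $A_i$ in part $i$. For each other node of $W$, put one leaf of each copy in part 1 and the other in part 2. We may assume that a minimum multiway cut contains all copies of these other nodes. Any $a$ further nodes miss some copy, with its leaves, of each node in the $A_i$. So the size of a minimum cut determines the entry.

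Now keep only $X\cup Z$, and make the neighbors of each removed component into a clique. This preserves all the minimum cut sizes. The table is thus determined by a graph on $O(|X|^4)$ nodes. □

Proof of Theorem 6:

For each integer $a$ with $w(G_i)\le a<s/\varepsilon$, agent $i$ chooses $T_i$ by Proposition 15, and then $W_i$ by Proposition 16. It numbers the private nodes of $W_i$ arbitrarily. Its digest consists of $w(G_i)$ and, for each such $a$, the size of $W_i$ and the cut table on $W_i$. By Lemma 17, the length is as claimed.

Consider two systems with the same digests, and put $a=w(G)$. If $a\ge s/\varepsilon$, then (2) gives $w(G')\le a+s\le(1+\varepsilon)a$.

Otherwise, use the tables for $a$. Identify the sets $W_i$ of the two systems, and let $W$ be their union. In $G'$, take as terminals the union $T$ of the sets $T_i$ chosen in the second system. Allow a slide on every subset of each $V(G_i')\setminus W_i$. We show that $G'$ is solvable, using two observations.

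*Cuts transfer.* Let $\Xi$ be a set of at most $a$ nodes of $G$, and let $A_1,A_2,A_3$ partition $W\setminus\Xi$. Suppose that no component of $G-\Xi$ meets two of the $A_i$. Then $G'$ has a set $\Xi'$ with the same property, with $\Xi'\cap W=\Xi\cap W$ and $|\Xi'|\le|\Xi|$. Indeed, a path between consecutive nodes of $W$ lies within one agent, so the tables can be used separately. In particular, every separation of $G$ of order at most $a$ has a counterpart in $G'$, with the same values on $W$ and no larger order.

*Safety depends only on the values on $W$.* Let $x$ and $y$ be separations of $G'$, of order at most $a$, that agree on $W$. One of $x\wedge y$ and $x\vee y$ has order at most $a$, so we may assume that $x\le y$. Change $x$ into $y$ one agent at a time, making first the changes that do not raise the order. Each change is a slide. So $x$ is safe iff $y$ is.

Take a rooted tree decomposition of $G$ with bags of size at most $a$, in the usual nice form. The root and the leaves have empty bags. Every other point either differs from its only child in one node, or has two children with the same bag as its own. The root is of one of these two kinds as well.

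For a point $t$, let $x_t$ be $0$ on its bag, $+1$ on the nodes occurring only below $t$, and $-1$ elsewhere. We show by induction that the counterparts of $x_t$ are safe. At a leaf, $-1$ is a counterpart.

Suppose that one node $v$ changes. If $v\notin W$, there is nothing to prove. If $v\in W$, take a counterpart of whichever of the two separations is nonzero at $v$. Setting its value at $v$ to $0$ gives a counterpart of the other. The two are related by an admissible star with an empty hole.

Suppose that $t$ has two children, with separations $y$ and $z$. Transfer the bag of $t$, with
$$A_1=x_t^-\cap W,\qquad A_2=y^+\cap W,\qquad A_3=z^+\cap W.$$
In $G'$, take the three separations with zero set $\Xi'$ whose plus sides consist of the components meeting $A_1$, $A_2$ and $A_3$. They form an admissible star, since the hole avoids $W$. This completes the induction. At the root, it shows that $G'$ is solvable.

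Apply Proposition 16 to one agent after another, with the slides of the later agents as $\mathcal C$. It shows that $G'$ is solvable without slides.

Suppose that $G'$ has a bramble of order greater than $b+\delta$. Each member either meets an interface or lies within one agent. By Proposition 15, each member meets $T$, so no hole contains a member. Applying Lemma 4 along the derivation shows that no member lies in the plus side of the constant $+1$, which is absurd. Hence $w(G')\le b+\delta\le(1+\varepsilon)a$. □

## 11 Constructing the triangulation

To build the triangulation, the agents must agree on when each of them may use space in a bag. Let $Y$ be the union of the interfaces.

**Definition 18** *A* plan of width $K$ *is a tree $F$ in which each point or edge $f$ has a set $Y_f\subseteq Y$ and budgets $\beta_{1,f},\dots,\beta_{n,f}$, with $|Y_f|+\sum_i\beta_{i,f}\le K$. The points and edges whose sets contain a given node of $Y$ form a nonempty connected part of $F$.*

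*The graph $G_i$* fits *the plan if it has a tree decomposition, with bags of size at most $K$, whose tree contains a subdivision of $F$ as follows. Every edge is subdivided at least once. Each bag at a point $f$, or inside an edge $f$, meets $S_i$ in $Y_f\cap S_i$ and has at most $\beta_{i,f}$ private nodes. We call the subdivision the* skeleton*.*

The use of successive minima in the next proof comes from the typical sequences of [4, 12].

**Lemma 19** *We have $w(G)\le K$ iff all agents fit a common plan of width $K$. The plan can be chosen with size polynomial in $n+|Y|+K$.*

Proof: Suppose that all agents fit a plan. Repeat bags so that their skeletons are equal, take unions of corresponding bags, and attach each agent's remaining branches. This gives a decomposition of $G$ with bags of size at most $K$. It is the merging rule of Theorem 7.

Conversely, take such a decomposition, and let each agent restrict it to its own nodes. Choose a subtree with at most $\max(1,|Y|)$ leaves whose bags cover $Y$. Mark its leaves, its branch points, and the ends of the edges across which the shared part of the bag changes. There are $O(|Y|^2+1)$ marks. Subdivide each edge between two marks by the intersection of its bags.

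On any longer path between consecutive marks, the shared part is constant. So the agents can traverse it at different speeds. Let $\alpha_i(t)$ be the number of private nodes of agent $i$ at position $t$.

Scan the path from one end. Whenever $\alpha_i(t)$ is smaller than all earlier values of $\alpha_i$, agent $i$ advances to $t$ while the others wait. As it passes a position $t'<t$, each other agent $j$ holds at most $\alpha_j(t')$ private nodes. So the bound $K$ is kept.

After at most $nK$ such phases, every agent is at its first global minimum. Treat the other end symmetrically. Join the two parts by $n$ phases, in each of which one agent goes from its first global minimum to its last. Each phase becomes an edge of the plan. □

Fitting a plan is preserved when links or private nodes are deleted, and when links between private nodes are contracted. This lets an agent commit itself by a short message.

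**Lemma 20** *Let $G_i$ fit a plan of width $K$ with tree $F$. There are graphs $H^1,H^2,\dots$ with interface $S_i$, all described by the plan and $O(|F|K\log(K+1))$ further bits, such that the following hold.*

*(a) Every $H^m$ fits the plan once the budgets of agent $i$ on edges, and the width, are raised by one.*

*(b) If $H^m$ fits a plan, then so do $H^1,\dots,H^{m-1}$.*

*(c) If all $H^m$ fit a plan of width at least $K$, then so does $G_i$.*

Proof: Pad the skeleton bags with dummy nodes so that they use their budgets exactly. For each skeleton point, take new copies of the private nodes in its bag. Make them into a clique together with the shared nodes of the bag. For adjacent points, link the copies of the same node, and extend these links to a matching that covers the smaller set of copies.

Inside an edge of $F$, the matchings are perfect. So the graph is determined, up to renaming private nodes, by the number of points inside each edge and by the two matchings at its ends. Let $H^m$ have these end matchings, and $m$ points inside every edge.

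For (a), pass from one point to the next by dropping the unmatched copies, and then exchanging the matched copies one at a time. Part (b) follows by contracting perfect matchings.

For (c), take $m$ large. Contractions and deletions turn $H^m$ into the graph on the nodes of the original skeleton bags in which each of these bags is a clique. This graph therefore fits the new plan. Each of its cliques lies in some bag, and the remaining branches of $G_i$ can be attached there. □

Put $\eta=\varepsilon/(2n+4)$. The protocol is as follows.

**Algorithm 1**

1. Each agent announces whether $w(G_i)\ge s/\eta$. If one of them does, all use the decompositions that prove (2), and halt.
2. Each agent broadcasts its digest for accuracy $\eta$. Let $G_i'$ be the first graph, in a fixed enumeration, with the digest of $G_i$. Let $K_0$ be the width of the union of the $G_i'$, and put $K_i=\lfloor(1+\eta)K_{i-1}\rfloor+1$.
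3. For $i=1,\dots,n$ in turn, agent $i$ finds a plan of width $K_i-1$ and of the size given by Lemma 19. The plan must be fitted, for all $m$, by
$$H_1^m,\dots,H_{i-1}^m,\ G_i,\ G_{i+1}',\dots,G_n'.$$
The agent broadcasts this plan and the description of its graphs $H_i^m$ from Lemma 20.
4. Each agent chooses a decomposition of its graph that fits the last plan.

Proof of Theorem 7:

We may assume that $w(G)\ge n/\eta$. To arrange this, replace every node by a clique of $\lceil n/\eta\rceil$ copies, and every link by all links between the copies. This multiplies the width and $s$ by that number. At the end, each agent keeps in a bag the nodes whose copies all lie in it.

If the algorithm halts in step 1, then (2) gives bags of size at most $(1+\eta)w(G)$. Otherwise $w(G)\le s/\eta+s$. All messages then have length polynomial in $s$, for fixed $\varepsilon$ and $n$.

We show by induction that, for all $m$, the union of $H_1^m,\dots,H_i^m,G_{i+1}',\dots,G_n'$ has width at most $K_i$. This holds for $i=0$.

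Given the claim for $i-1$, replace $G_i'$ by $G_i$. By Theorem 6, the width is now at most $K_i-1$. By Lemma 19, each $m$ has a plan from a fixed finite set. One of these plans serves infinitely many $m$, and hence all $m$ by Lemma 20(b). So step 3 succeeds. Lemma 20(a) then gives the claim for $i$.

By Lemma 20(c), every $G_i$ fits the last plan. Since $K_0\le(1+\eta)w(G)$, the merged decomposition has bags of size at most
$$K_n\le(1+\eta)^n(K_0+n)\le(1+\eta)^{n+2}w(G)\le(1+\varepsilon)w(G).\qquad\square$$

## 12 Conclusion

For every fixed $\varepsilon$, the effect of an agent's graph on the optimal triangulation of a hypertree is determined, within a factor $1+\varepsilon$, by its own width and polynomially many bits in the size of its interface. An exact description can require exponentially many bits. A fixed number of agents can also construct a triangulation within this factor, with communication that does not depend on the sizes of their graphs.

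Three questions remain. The exponent in Theorem 6 depends on $\varepsilon$, and we do not know whether it must. The exponent in Theorem 7 also depends on the number of agents. Finally, our proofs give no efficient way for an agent to find its terminals and checkpoints.
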